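# Exactly Optimal Sampling for Bandit Quickest Change Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitor watches many data streams with few sensors and must raise an alarm soon after one of the streams changes. Existing optimality guarantees for this bandit version of quickest change detection are asymptotic. We solve the sampling problem exactly for Brownian observations. The optimal rule assigns the sensors, in order of strength, to the streams, in order of their posterior probability of having changed. Given any competing policy, this rule can be stopped so that its false-alarm time has the same distribution and its expected delay is no larger. The result holds for any number of streams, any collection of sensors and any initial beliefs, and it covers both the Bayesian and the stationary delay criteria. We also describe the Bayes-optimal stopping region and show that a simple discrete-time rule approaches the optimal risk.

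## 1 Introduction

A radar that sweeps many directions, a plant with more gauges than it can read, and a team that audits many deployed models face the same problem. Something may go wrong in any of $N$ data streams at an unknown time, and only a few streams can be inspected at once. The monitor must decide both where to look and when to raise an alarm. This is *bandit quickest change detection* (Gopalan et al., 2021; Xu et al., 2021; Zhang and Mei, 2023).

For a single stream, an exactly optimal detector has been known since Shiryaev (1963). For several streams under a sampling constraint, the known guarantees hold only in the limit of rare false alarms. To our knowledge, no exactly optimal sampling rule was known even for two streams and one sensor.

Two features make the problem hard. The streams are *restless*: suspicion of a stream grows while nobody watches it. The streams are also coupled, because the alarm depends on all of the evidence. Either feature puts the problem outside the Gittins index theorem.

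In this paper we show that, for Brownian observations, the greedy rule is nevertheless exactly optimal. With one sensor, it watches the stream that is most likely to have changed. With several, it gives the $k$-th strongest sensor to the $k$-th most suspicious stream. We call this a *rank rule*. It can reproduce the entire false-alarm distribution of any other policy with no larger expected delay. It therefore remains optimal however false alarms are constrained or penalized.

Section 2 sets up the model. Section 3 states the main theorem, describes the optimal stopping region, and gives a discrete-time approximation. Section 4 shows by example that the theorem fails for some other observation models. The proofs are collected in the appendix.

### 1.1 Related work

Shiryaev (1963) solved the single-stream Brownian problem under the Bayesian and stationary criteria; see Pollak and Tartakovsky (2009) for the latter in discrete time. Ernst and Peskir (2022) solve the Bayesian problem with several Brownian streams when all of them are observed, so that there is no sampling decision.

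Scanning for a target that appears at a random time goes back to Shiryaev (1964). Xu et al. (2021) prove that a myopic CUSUM procedure is within an additive constant of the minimax delay as false alarms become rare, for a fixed number of streams. Gopalan et al. (2021), Veeravalli et al. (2024) and Chaudhuri et al. (2024) give asymptotic guarantees in more general sensing models. Zhang and Mei (2023) propose sampling the streams with the largest randomized Shiryaev–Roberts statistics. Theirs is the closest algorithm to the rank rule, but they do not prove it optimal. For recent developments see Kartzman et al. (2026), Doss and Zhu (2026) and the survey of Halme and Koivunen (2026).

Exact results are available for *static* search, in which the state of each stream is fixed. Lai et al. (2011) and Chandrasekaran and Karp (2014) treat infinitely many independent streams. Posner and Rumsey (1966) and Zigangirov (1966) proposed following the leader to locate one drifting Brownian motion among $N$. Ernst et al. (2020) showed that this can be suboptimal for nonuniform priors. Two recent preprints establish its optimality for the uniform prior (arXiv:2612.45534) and over a fixed horizon (arXiv:2612.07553). Castañón (1995) solves a discrete fixed-horizon version with symmetric noise, and our lattice interchange argument is in the same spirit. In these models nothing happens to an unobserved stream.

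For restless two-state channels, Ahmad et al. (2009) give conditions under which myopic sensing is optimal. Their observations are noiseless, and their objective is a sum of rewards with no stopping decision.

Our proof uses the reflection map of Harrison and Reiman (1981) and the description of rank-based diffusions as reflected processes (Banner et al., 2005). It also uses compactness of randomized stopping times (Baxter and Chacon, 1977). Stopping with a prescribed distribution is studied by Bayraktar and Miller (2019).

## 2 Model and objective

**Streams and sensors.** There are $N\ge2$ streams and $N$ sensors, with known strengths $\mu_1\ge\dots\ge\mu_N\ge0$ and $\mu_1>0$. At each time every stream is assigned one sensor. Sensor $k$ outputs a Brownian motion whose drift is $\mu_k$ if its current stream has changed, and zero otherwise. A sensor of strength zero outputs pure noise. Thus $\mu_1=\dots=\mu_m>0=\mu_{m+1}$ is the usual model in which $m$ streams are observed at a time.

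We also allow time sharing. An *allocation* is a point of $\mathcal A$, the convex hull of the permutations of $(\mu_1^2,\dots,\mu_N^2)$.

**Policies.** A policy consists of a filtered probability space $(\Omega,\mathcal F_t,\mathbb P_\infty)$, an $N$-dimensional $\mathcal F_t$-Brownian motion $W$, a progressively measurable allocation $a(t)\in\mathcal A$, and a stopping time $\tau\in[0,\infty]$. This weak formulation includes randomized policies.

The measure $\mathbb P_\infty$ describes the case of no change, so the law of $\tau$ under $\mathbb P_\infty$ is the *false-alarm law*. Put
$$X_i(t)=\int_0^t\sqrt{a_i}\,dW_i,\qquad A_i(t)=\int_0^t a_i\,ds,\qquad Z_i=e^{X_i-A_i/2}.$$
By Girsanov's theorem, a change in stream $i$ at time $s$ gives a law $\mathbb P_{s,i}$ with density $Z_i(t)/Z_i(s\wedge t)$ on $\mathcal F_t$. When several streams change, their densities multiply.

**Statistics.** Fix initial weights $r\in[0,\infty)^N$ and a continuous nondecreasing function $F$ with $F(0)=0$. The Shiryaev statistic of stream $i$ is
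$$R_i(t)=r_iZ_i(t)+\int_0^t\frac{Z_i(t)}{Z_i(s)}\,dF(s).\tag{1}$$
Equivalently, it is the solution of
$$R_i(t)=r_i+F(t)+\int_0^tR_i\sqrt{a_i}\,dW_i.\tag{2}$$

**Objective: minimize delay for a given false-alarm law.** Let $\sigma_m$ be the $m$-th elementary symmetric polynomial in $N$ variables. Fix $f(t,x)=\sum_{m=0}^Nb_m(t)\sigma_m(x)$, with continuous coefficients $b_m\ge0$. The *delay* of a policy is
$$\mathcal D=\mathbb E_\infty\int_0^\tau f(t,R(t))\,dt.\tag{3}$$
This form covers the standard criteria. Below, $\nu$ is a finite change time, and $\mathbb P$ and $\mathbb E$ average over the prior.

**Lemma 1.**

1. *One change. Suppose that stream $\theta$ changes at time $\nu$, where $\mathbb P(\nu=0,\theta=i)=r_i$ and $\mathbb P(0<\nu\le t,\theta=i)=F(t)$. Then $\mathbb E(\tau-\nu)^+=\mathcal D$ with $f=\sigma_1$.*
2. *Independent changes. Suppose that the streams change at independent times with distribution function $F$, and let $\nu$ be the first of these times. Then $\mathbb E(\tau-\nu)^+=\mathcal D$ with $r=0$ and $f(t,x)=\prod_i(1-F(t)+x_i)-(1-F(t))^N$.*
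3. *Stationary delay. If $r=0$, $F(t)=t$ and $f=\sigma_1$, then $\mathcal D=\sum_i\int_0^\infty\mathbb E_{s,i}(\tau-s)^+ds$.*

*In the first two cases, $\mathbb P(\tau<\nu)=\mathbb E_\infty G(\tau)$ with $G(t)=\mathbb P(\nu>t)$, and ordering the streams by $R_i(t)$ orders them by their posterior probability of having changed.*

**Discussion.** The initial weights are arbitrary, and the change time need not be exponential. The one symmetry that we require is that, after time zero, the prior treats all streams alike.

## 3 Optimal policy

For $x\in\mathbb R^N$, write $x^\downarrow=(x_{(1)},\dots,x_{(N)})$ for its decreasing rearrangement, and put $s_k(x)=x_{(1)}+\dots+x_{(k)}$. Let $\mathbf 1$ be the all-ones vector.

### 3.1 Rank rules

**Definition 1 (Rank rule).** An allocation process is a *rank rule* if there is a progressively measurable permutation $\pi_t$ such that $R_{\pi_t(k)}(t)=R_{(k)}(t)$ for all $k$ and $t$, and $a_{\pi_t(k)}(t)=\mu_k^2$ for all $k$ and almost all $t$.

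Such a rule can switch infinitely often near a tie, so its existence needs proof.

**Lemma 2.** *A rank rule exists for every $r$ and $F$.*

### 3.2 Reformulating as a reflected diffusion

Let $\mathcal W=\{x:x_1\ge\dots\ge x_N\}$. For each continuous path $w$ with $w(0)\in\mathcal W$, there is a unique continuous path $x=\Gamma w$ in $\mathcal W$ of the form
$$x_k=w_k+\ell_k-\ell_{k-1}.$$
Here $\ell_0=\ell_N=0$, and each other $\ell_k$ is continuous, starts at zero, is nondecreasing, and increases only when $x_k=x_{k+1}$. The map $\Gamma$ is nonanticipating. These facts are Theorem 1 of Harrison and Reiman (1981), applied to the gaps $x_k-x_{k+1}$.

Given an $N$-dimensional Brownian motion $B$, consider
$$R^*=F\mathbf 1+\Gamma w,\qquad w_k(t)=r_{(k)}+\int_0^t\mu_kR_k^*\,dB_k.\tag{4}$$

**Lemma 3.** *Equation (4) has a unique strong solution. Under any rank rule, the sensor outputs $B_k=\sum_i\int\mathbb 1\{\pi_t(k)=i\}\,dW_i$ form a $\mathbb P_\infty$-Brownian motion, and $R^\downarrow$ is the solution of (4) driven by $B$.*

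In particular, the law of the sorted statistics does not depend on how ties are broken.

### 3.3 Characterizing the optimal sampling rule

**Theorem 4.** *Fix any rank rule. For every policy, there is a possibly randomized stopping time for the rank rule that has the same false-alarm law and no larger delay.*

By Lemma 1, the theorem settles the sampling problem in each of the following formulations.

- Minimize the Bayes risk $\mathbb P(\tau<\nu)+c\,\mathbb E(\tau-\nu)^+$, with one change or with independent changes.
- Minimize $\mathbb E(\tau-\nu)^+$ subject to $\mathbb P(\tau<\nu)\le\alpha$.
- Minimize the stationary delay of the worst stream, $\max_i\int_0^\infty\mathbb E_{s,i}(\tau-s)^+ds\,/\,\mathbb E_\infty\tau$, subject to $\gamma\le\mathbb E_\infty\tau<\infty$.

For the last formulation, relabel the streams uniformly at random before running the rank rule. Its $N$ stationary delays are then equal, and their sum is at most that of the competitor.

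The proof identifies a property of value functions that survives every step of dynamic programming. For a smooth symmetric cost-to-go $v$, the property is that, whenever $x_j\ge x_k$,
$$x_j\frac{\partial v}{\partial x_j}\ge x_k\frac{\partial v}{\partial x_k}\ge0
\qquad\text{and}\qquad
x_j^2\frac{\partial^2v}{\partial x_j^2}\le x_k^2\frac{\partial^2v}{\partial x_k^2}\le0.\tag{5}$$
The second condition says that observing a more suspicious stream lowers the cost faster. The first is what lets the second survive the option to stop.

### 3.4 The optimal stopping region

Consider the one-change model with delay cost $c>0$. Let $V(t,x)$ be the infimum of $\mathbb E_\infty[G(\tau)+c\int_t^\tau\sigma_1(R)\,ds]$ over all policies started at time $t$ from $R(t)=x$. Define
$$\mathcal S_t=\{x\in[0,\infty)^N:V(t,x)=G(t)\}.$$

**Theorem 5.** *Each $\mathcal S_t$ is closed, convex, symmetric, and closed under increasing a coordinate. Any rank rule, stopped at $\inf\{t:R(t)\in\mathcal S_t\}$, minimizes the Bayes risk over all policies.*

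### 3.5 Approximating the optimal policy in discrete time

Let $t_n=nh$. The *$h$-step rule* starts from $\hat R(0)=r$. At time $t_n$ it assigns the sensors according to the ranking of $\hat R(n)$, holds them until $t_{n+1}$, and updates
$$\hat R_i(n+1)=\bigl(\hat R_i(n)+F(t_{n+1})-F(t_n)\bigr)\frac{Z_i(t_{n+1})}{Z_i(t_n)}.$$
It needs one Gaussian observation from each sensor per round.

**Theorem 6.** *In either Bayesian model of Lemma 1, consider the infimum of the risk of the $h$-step rule over stopping times that use only the sensor outputs at the times $t_n$. As $h=2^{-m}\to0$, this converges to the optimal Bayes risk over all policies.*

## 4 Case study: binary observations

The rank rule may look obviously optimal, but the analogue of Theorem 4 is false for general observations in discrete time.

Take two streams and one sensor. Observations are Bernoulli$(1/7)$ before the change and Bernoulli$(4/7)$ after it. Under $\mathbb P_\infty$, an observation therefore multiplies the statistic by $4$ with probability $1/7$, and by $1/2$ otherwise. Let $F=0$ and, up to scaling, $r=(3,2)$.

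Require that $\tau=2$ with probability $1/7$ and $\tau=3$ otherwise. The delay is then
$$\mathbb E_\infty\sum_{n<\tau}\sigma_1(R(n))=10+\mathbb E_\infty[\sigma_1(R(2));\tau=3].$$
The table gives the distribution of $\sigma_1(R(2))$ under two sampling rules.

| Probability | $1/49$ | $6/49$ | $6/49$ | $36/49$ |
|---|---|---|---|---|
| Rank rule | 50 | 9.5 | 8 | 2.5 |
| Stream 2 first, then the leader | 35 | 13 | 7 | 2.5 |

In each row it is best to stop on the two largest values. The rank rule has delay $10+138/49$, while the other rule has delay $10+132/49$.

In this example one observation can carry a stream past the leader. Brownian statistics cannot change order without tying, and our proof uses that fact.

## 5 Conclusion

For Brownian streams, matching sensors to streams by rank is exactly optimal for quickest change detection. The rule does not depend on the cost of delay or on the false-alarm constraint. What remains of the control problem is an optimal stopping problem for the reflected diffusion (4).

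**Further directions.** Our criteria average over the change time. We do not settle exact optimality under the worst-case criteria of Lorden and Pollak, and we do not give the stopping boundary in closed form. The proof also requires a known post-change drift and a common prior rate of change across streams. Finally, Section 4 leaves open which discrete observation models admit an exactly optimal rank rule.

## Appendix A. Proofs

We write $|\cdot|$ for the maximum norm and $\|\cdot\|_T$ for its supremum over $[0,T]$. Constants $C$ may change from line to line but never depend on a discretization parameter. After Section A.1, $\mathbb E$ means $\mathbb E_\infty$.

### A.1 Proofs from Section 2

*Proof of Lemma 1.* We have $(\tau-\nu)^+=\int_0^\infty\mathbb 1\{\nu\le t<\tau\}\,dt$. For $s\le t$ and $E\in\mathcal F_t$,
$$\mathbb P_{s,i}(E)=\mathbb E_\infty[Z_i(t)/Z_i(s);E].$$
Integrating against the prior in case 1 gives $\mathbb P(E,\nu\le t,\theta=i)=\mathbb E_\infty[R_i(t);E]$. Take $E=\{\tau>t\}$, sum over $i$, and integrate over $t$. Case 3 is the same with Lebesgue measure as the prior.

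In case 2, the event that exactly the streams in $I$ have changed by time $t$ contributes the density $(1-F(t))^{N-|I|}\prod_{i\in I}R_i(t)$. Summing over nonempty $I$ gives $f$.

These densities show that the posterior probability that stream $i$ has changed is $R_i/(G+\sigma_1(R))$ in case 1, and $R_i/(1-F+R_i)$ in case 2. Finally, given $\nu=s$, the event $\{\tau<s\}$ has its $\mathbb P_\infty$-probability. Averaging over $s$ gives $\mathbb E_\infty G(\tau)$. ∎

### A.2 Proofs from Section 3

We first state three lemmas, whose proofs are in Section A.3.

**Lemma 7.** *There is a constant $C=C(N)$ with the following properties.*

1. *$\|\Gamma w-\Gamma w'\|_T\le C\|w-w'\|_T$.*
2. *Let $0=t_0<\dots<t_m=T$, and suppose that $w$ oscillates by at most $\eta$ on each $[t_n,t_{n+1}]$. Define $x^0=w(0)$ and $x^{n+1}=(x^n+w(t_{n+1})-w(t_n))^\downarrow$. Then the linear interpolation of $(x^n)$ is within $C\eta$ of $\Gamma w$ on $[0,T]$.*

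Equations (2) and (4) also make sense when $F$ is a step function, possibly with $F(0)>0$. By Lemma 7(1), Picard iteration gives unique strong solutions. The Burkholder–Davis–Gundy and Gronwall inequalities bound every moment of $\|R\|_T$ and $\|R^*\|_T$ in terms of $r,\mu,T$ and $\|F\|_T$. For solutions driven by the same Brownian motion, they also give
$$\begin{aligned}
\mathbb E\|R^*-R^{*\prime}\|_T^2&\le C\|F-F'\|_T^2,\\
\mathbb E\|R-R'\|_T^2&\le C\|F-F'\|_T^2+C\,\mathbb E\int_0^T|R|^2|a-a'|\,dt,
\end{aligned}\tag{6}$$
where primes mark a second set of inputs.

We next state (5) without derivatives. We identify a function of $x\in(0,\infty)^N$ with the corresponding function of $y=\log x$. For $\eta>0$, let $p=1/(1+e^\eta)$ and
$$U_j^\eta v(y)=p\,v(y+\eta e_j)+(1-p)\,v(y-\eta e_j).$$
This step multiplies $x_j$ by a random factor with mean one.

Let $\mathcal C$ be the set of bounded, continuous, symmetric functions $v$ such that:

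- **(a)** $v(y)\le v(y')$ whenever $s_k(y)\le s_k(y')$ for all $k$;
- **(b)** $U_j^\eta v\le v$ for all $j$ and $\eta$;
- **(c)** $U_j^\eta v(y)\le U_k^\eta v(y)$ whenever $y_j\ge y_k+\eta$.

These inequalities are preserved under pointwise limits.

The following operators describe a period during which $F$ is constant, first under a fixed allocation $a\in\mathcal A$ and then under a rank rule:
$$P_t^av(y)=\mathbb E\,v\bigl((y_i+\sqrt{a_i}\,B_i(t)-a_it/2)_i\bigr),$$
$$P_tv(y)=\mathbb E\,v\bigl((\Gamma w)(t)\bigr),\qquad w_k(s)=y_{(k)}+\mu_kB_k(s)-\mu_k^2s/2.\tag{7}$$
To verify the second description, put $x=\exp(\Gamma w)$. Itô's formula gives
$$dx_k=\mu_kx_k\,dB_k+x_k\,d\ell_k-x_k\,d\ell_{k-1}.$$
Since $x_k\,d\ell_{k-1}=x_{k-1}\,d\ell_{k-1}$, the process $x$ solves (4) with $F=0$ and reflection terms $\int x_k\,d\ell_k$.

**Lemma 8.** *If $v\in\mathcal C$, then $P_tv\in\mathcal C$, and $P_tv\le P_t^av$ for every $a\in\mathcal A$.*

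**Lemma 9.** *Let $v\in\mathcal C$, $\delta\ge0$ and $b\in\mathbb R$. Let $q$ be a nonnegative linear combination of $\sigma_0,\dots,\sigma_N$. Then the functions $x\mapsto v(x+\delta\mathbf 1)$ and $x\mapsto\min\{b,q(x)+v(x)\}$ belong to $\mathcal C$.*

*Proof of Lemma 2.* Consider the policy that assigns sensors by the ranking of $R$ at multiples of $h$ and holds them in between. Its processes $A$ are uniformly Lipschitz, and its processes $X$ are martingales with $\langle X_i,X_j\rangle=\mathbb 1\{i=j\}A_i$. The laws of $(X,A)$ are therefore tight. Take a weak limit as $h\to0$.

By the uniform moment bounds, the limit $X$ is a martingale with the same bracket relation, in the filtration generated by $(X,A)$. Since $\mathcal A$ is closed and convex, $A=\int a\,dt$ for a progressive $\mathcal A$-valued process $a$. After extending the space, we can write $X_i=\int\sqrt{a_i}\,dW_i$ for a Brownian motion $W$.

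By (1), $R$ is a continuous functional of $(X,A)$. On paths with uniformly Lipschitz $A$, so is
$$\int_0^T\sum_k\mu_k^2R_{(k)}\,dt-\sum_i\int_0^TR_i\,dA_i.$$
For the approximating policies, this quantity is bounded by a constant times the largest oscillation of $R$ over a grid interval. Hence it vanishes in the limit. The rearrangement inequality now shows that $a(t)$ maximizes $\langle a,R(t)\rangle$ over $\mathcal A$ for almost every $t$. Thus $a(t)$ is a convex combination of assignments that sort $R(t)$.

For $i\ne j$, the occupation time formula applied to $R_i-R_j$ gives
$$\int\mathbb 1\{R_i=R_j\}(a_iR_i^2+a_jR_j^2)\,dt=0.$$
So, for almost every $t$, the allocation vanishes on each tied block with a positive value. The strengths belonging to the ranks of that block must then vanish too.

Let $\tilde a$ assign the sensors by rank, breaking ties by index. We have shown that $R_i\sqrt{\tilde a_i}=R_i\sqrt{a_i}$ for all $i$ and almost all $t$. Therefore $R$ solves (2) for $\tilde a$, and $\tilde a$ is a rank rule. ∎

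*Proof of Lemma 3.* Existence and uniqueness were noted above. The process $B$ is a Brownian motion by Lévy's characterization.

Fix $k<N$. For each set $I$ of size $k$, the process $\Delta^I=s_k(R)-\sum_{i\in I}R_i$ is a nonnegative continuous semimartingale. By Tanaka's formula, $\int\mathbb 1\{\Delta^I=0\}\,d\Delta^I$ is half its local time at zero, and so is nondecreasing.

Let $I_t=\pi_t(\{1,\dots,k\})$. Since $I_t=I$ implies $\Delta^I(t)=0$, the process
$$\ell_k=\sum_I\int\mathbb 1\{I_t=I\}\,d\Delta^I
=s_k(R)-s_k(r)-kF-\sum_{j\le k}\int\mu_jR_{(j)}\,dB_j$$
is continuous and nondecreasing. On an interval where $R_{(k)}>R_{(k+1)}$, the set $I_t$ is constant and its $\Delta^I$ is zero, so $\ell_k$ is constant. The last expression in the display vanishes for $k=0$ and $k=N$. Taking differences in $k$ gives (4). ∎

The next lemma compares policies over a bounded horizon. Stopping times of $B$ refer to its augmented filtration.

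**Lemma 10.** *Let $g$ be continuous on $[0,T]$ and let $c\ge0$. Every policy with $\tau\le T$ satisfies*
$$\mathbb E\Bigl[g(\tau)+c\int_0^\tau f(t,R)\,dt\Bigr]\ge
\inf_{\tau^*\le T}\mathbb E\Bigl[g(\tau^*)+c\int_0^{\tau^*}f(t,R^*)\,dt\Bigr],$$
*where the infimum is over stopping times of $B$.*

*Proof.* Let $h=T/m$, $t_n=nh$ and $\delta_n=F(t_{n+1})-F(t_n)$. Put $F^h=h+F(t_n)$ on $[t_n,t_{n+1})$. The added $h$ keeps all statistics positive. Define $v_m=g(T)$ and, backwards in $n$,
$$v_n=\min\Bigl\{g(t_n),\ ch\,f(t_n,\cdot)+P_h\bigl[v_{n+1}(\cdot+\delta_n\mathbf 1)\bigr]\Bigr\},$$
where the shift acts on $x$. By Lemmas 8 and 9, every $v_n$ and every $v_{n+1}(\cdot+\delta_n\mathbf 1)$ lies in $\mathcal C$.

*The competitor.* On each grid interval, let $a^h$ be the average of $a$ over the preceding interval. On the first interval, use any fixed allocation. Let $R^h$ solve (2) with $a^h$ and $F^h$. By Lemma 8,
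$$\begin{aligned}
\mathbb E\bigl[v_{n+1}(R^h(t_{n+1}))\mid\mathcal F_{t_n}\bigr]
&=P_h^{a^h(t_n)}\bigl[v_{n+1}(\cdot+\delta_n\mathbf 1)\bigr](R^h(t_n))\\
&\ge P_h\bigl[v_{n+1}(\cdot+\delta_n\mathbf 1)\bigr](R^h(t_n)).
\end{aligned}$$
Hence $v_n(R^h(t_n))+ch\sum_{j<n}f(t_j,R^h(t_j))$ is a submartingale. Let $\tau^h$ be $\tau$ rounded up to the grid. Since $v_n\le g(t_n)$, optional stopping gives
$$\mathbb E\Bigl[g(\tau^h)+ch\sum_{t_j<\tau^h}f(t_j,R^h(t_j))\Bigr]\ge v_0(r+h\mathbf 1).\tag{8}$$

*The rank rule.* Let $R^{*h}$ solve (4) with $F^h$. Between grid times it evolves according to (7), and at $t_{n+1}$ it jumps by $\delta_n\mathbf 1$. Stop at the first $t_n$ at which $v_n(R^{*h}(t_n))=g(t_n)$. Up to this time the analogous process is a martingale, so the analogue of (8) holds with equality.

*The limit.* As $h\to0$, we have $\|F^h-F\|_T\to0$. Also $a^h\to a$ almost everywhere, by Lebesgue's differentiation theorem. By (6), $R^h\to R$ and $R^{*h}\to R^*$ uniformly on $[0,T]$ in $L^2$. The moment bounds extend this to every $L^p$.

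The function $g$ is uniformly continuous, and $f$ is a polynomial in $x$ with continuous coefficients. For both processes, therefore, the expected discretized cost differs from the original cost by $o(1)$, uniformly over stopping times. Letting $h\to0$ proves the lemma. ∎

*Proof of Theorem 4.* Let the competitor have delay $\mathcal D$ and survival function $m(t)=\mathbb P_\infty(\tau>t)$. If $\mathcal D=\infty$, stop the rank rule at an independent time with the required law. Assume now that $\mathcal D<\infty$.

Let $\mathcal H$ be the set of right-continuous, nonincreasing, $[0,1]$-valued processes adapted to $B$. Given $H\in\mathcal H$ and an independent uniform variable $\xi$, stop the rank rule at $\inf\{t:H_t\le\xi\}$. By Lemma 3, this policy has survival function and delay
$$m_H(t)=\mathbb EH_t,\qquad \Phi(H)=\mathbb E\int_0^\infty H_tf(t,R^*(t))\,dt.$$

The set $\mathcal H$ is bounded and convex in $L^2(e^{-t}dt\otimes\mathbb P_\infty)$. It is also closed: given a convergent sequence, pass to an almost everywhere convergent subsequence, take its limit superior, and then take right limits in $t$. Hence $\mathcal H$ is weakly compact.

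The map $H\mapsto m_H$ is linear and bounded. The map $\Phi$ is convex and, by Fatou's lemma, lower semicontinuous, so it is weakly lower semicontinuous. It follows that
$$\mathcal K=\{(m_H,d):H\in\mathcal H,\ \Phi(H)\le d<\infty\}$$
is a nonempty closed convex subset of $L^2(e^{-t}dt)\times\mathbb R$.

Suppose that $(m,\mathcal D)\notin\mathcal K$. Strict separation gives $\psi\in L^2(e^{-t}dt)$ and $c\in\mathbb R$ with
$$\int\psi me^{-t}dt+c\mathcal D<\inf_{(m',d)\in\mathcal K}\Bigl\{\int\psi m'e^{-t}dt+cd\Bigr\}.$$
Here $c\ge0$, because $d$ can be arbitrarily large.

The function $g(t)=\int_0^t\psi(s)e^{-s}ds$ is bounded and continuous on $[0,\infty]$, and the left side above equals $\mathbb Eg(\tau)+c\mathcal D$. Taking $H_t=\mathbb 1\{\tau^*>t\}$ on the right gives
$$\mathbb Eg(\tau)+c\mathcal D<\inf_{\tau^*\text{ bounded}}\mathbb E\Bigl[g(\tau^*)+c\int_0^{\tau^*}f(t,R^*)\,dt\Bigr].$$
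Lemma 10, applied to $\tau\wedge T$ with $T\to\infty$, gives the reverse weak inequality. This contradiction shows that $(m,\mathcal D)\in\mathcal K$.

So some $H$ has $\Phi(H)\le\mathcal D$ and $m_H=m$ almost everywhere. By right continuity, $m_H=m$ everywhere. ∎

*Proof of Theorem 5.* For $t\le T$, let $V_T(t,x)$ be the value when the policy must stop by time $T$. Truncating stopping times shows that $V_T\downarrow V$ as $T\to\infty$.

Fix a policy, with its clock started at $t$ and its stopping time truncated at $T$. By (1), its cost is affine and nondecreasing in $x$. By (1) and (6), the cost is continuous in $(t,x)$. Thus $V_T$ and $V$ are upper semicontinuous in $(t,x)$, and concave and nondecreasing in $x$. They are symmetric by relabeling, and are at most $G(t)$. Since $\mathcal S_t=\{x:V(t,x)\ge G(t)\}$, its stated properties follow.

Apply Lemmas 2, 3 and 10 from the starting point $(t,x)$. They show that $V_T$ is the value of the finite-horizon stopping problem for $(t,R^*(t))$. This process is continuous, and it is strong Markov by uniqueness in (4).

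For a finite-horizon minimization problem with continuous cost, integrable supremum and upper semicontinuous value, it is optimal to stop when the value first equals the stopping cost (Peskir and Shiryaev, 2006, Corollary 2.9). So, under a rank rule,
$$\tau_T=\inf\{t\le T:V_T(t,R(t))=G(t)\}$$
has risk $V_T(0,r)$.

The times $\tau_T$ increase to a limit $\tau_\infty\le\inf\{t:R(t)\in\mathcal S_t\}$. Suppose that $\tau_\infty<T$. For every $T'\ge T$, the point $(\tau_{T'},R(\tau_{T'}))$ lies in the closed set $\{V_T=G\}$. Hence so does $(\tau_\infty,R(\tau_\infty))$. This holds for every $T>\tau_\infty$, so $R(\tau_\infty)\in\mathcal S_{\tau_\infty}$.

Thus $\tau_\infty$ is the first entrance time in the statement. By Fatou's lemma, its risk is at most $\lim_TV_T(0,r)=V(0,r)$. ∎

*Proof of Theorem 6.* Fix an integer $T$. Put $F^h=F(t_{n+1})$ on $[t_n,t_{n+1})$. Let $R^h$ solve (2) with $F^h$ and the allocation of the $h$-step rule. Then $R^h(t_n)-\hat R(n)$ is a multiple of $\mathbf 1$. The rule therefore ranks the continuous martingale $Y=R^h-F^h\mathbf 1$ at grid times.

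Let $\pi_t$ be the ranking in use at time $t$, and define $B$ as in Lemma 3. Set
$$w_k=r_{(k)}+\int\mu_kR^h_{\pi_t(k)}\,dB_k.$$
Then $Y(t_{n+1})^\downarrow=(Y(t_n)^\downarrow+w(t_{n+1})-w(t_n))^\downarrow$.

Let $\eta$ be the largest oscillation of $Y$ over a grid interval in $[0,T]$. The moment bounds give $\mathbb E\eta^4\le(T/h)\,Ch^2\to0$. Lemma 7(2) gives $\|Y^\downarrow-\Gamma w\|_T\le C\eta$, and also $|R^h_{\pi_t(k)}-R^h_{(k)}|\le2\eta$. With $R^*$ driven by the same $B$, Lemma 7(1) and Gronwall's inequality yield
$$\mathbb E\|(R^h)^\downarrow-R^*\|_T^2\le C\bigl(\mathbb E\eta^2+\|F^h-F\|_T^2\bigr)\to0.$$
By (6), the same convergence holds for the true statistic $R$ of the $h$-step rule.

By Lemma 10, some bounded stopping time of $B$ has risk within $\varepsilon$ of optimal for $R^*$. Round it up to a fine dyadic grid. Then approximate each of its finitely many stopping events by an event that depends on $B$ at finitely many dyadic times up to the stopping epoch. These changes can be made to cost at most $\varepsilon$.

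For all small $h$, the resulting stopping time is available to the $h$-step rule. By the convergence above, its risk under that rule tends to its risk for $R^*$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### A.3 Proofs of lemmas

*Proof of Lemma 7.* Call $x$ a *$\kappa$-solution* for $w$ if it satisfies the definition of $\Gamma w$, except that $\ell_k$ may increase whenever $x_k-x_{k+1}\le\kappa$. Let $x,x'$ be $\kappa$-solutions for $w,w'$. Put $\varepsilon=\|w-w'\|_T$ and $d_k=\max_{t\le T}(\ell_k-\ell_k')(t)\ge0$.

If $d_k>0$, the first time at which this maximum is attained lies in the support of $d\ell_k$. At that time $x_k-x_{k+1}\le\kappa$, while $x_k'-x_{k+1}'\ge0$. Since
$$x_k-x_{k+1}=w_k-w_{k+1}+2\ell_k-\ell_{k-1}-\ell_{k+1},$$
we obtain
$$2d_k\le d_{k-1}+d_{k+1}+2\varepsilon+\kappa.$$
This also holds when $d_k=0$.

The sequence $d_k-k(N-k)(\varepsilon+\kappa/2)$ is thus convex and vanishes at $k=0$ and $k=N$, so it is nonpositive. Exchanging the roles of the two solutions gives $\|x-x'\|_T\le C(\varepsilon+\kappa)$. Taking $\kappa=0$ proves part 1.

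For part 2, put $\ell_k(t_n)=s_k(x^n)-\sum_{i\le k}w_i(t_n)$. This is nondecreasing in $n$ and is zero for $k=N$. It increases only if the first $k$ coordinates of $x^n+w(t_{n+1})-w(t_n)$ are not its $k$ largest, which forces $x^n_k-x^n_{k+1}\le2\eta$. Also $|x^{n+1}-x^n|\le\eta$, because sorting is 1-Lipschitz.

The linear interpolation of $(x^n)$ is therefore a $4\eta$-solution for the linear interpolation of $w$. The latter is within $\eta$ of $w$, so the estimate above applies. ∎

The last two proofs share one identity. Fix $y$ and $j\ne k$, and define
$$\tilde v(z)=e^{-(z_j+z_k)/2}v(z),\qquad
\varphi(\alpha,\beta)=\tilde v\Bigl(y+\tfrac{\alpha+\beta}2e_j+\tfrac{\alpha-\beta}2e_k\Bigr).$$
Since $p=e^{-\eta/2}/(2\cosh(\eta/2))$, direct substitution gives
$$(U_j^\eta-U_k^\eta)v(y)=\frac{e^{(y_j+y_k)/2}}{2\cosh(\eta/2)}
\bigl[\varphi(\eta,\eta)-\varphi(\eta,-\eta)-\varphi(-\eta,\eta)+\varphi(-\eta,-\eta)\bigr].\tag{9}$$
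The bracket is the mixed difference of $\varphi$ over the square $[-\eta,\eta]^2$. At the point with parameters $(\alpha,\beta)$, coordinate $j$ exceeds coordinate $k$ by $y_j-y_k+\beta$.

*Proof of Lemma 8.* We prove the claim for a random walk and then pass to the limit.

Fix $\eta$ and write $U_j=U_j^\eta$. Let $\mathcal C_\eta$ be the set of bounded symmetric functions on $\eta\mathbb Z^N$ that satisfy (a), and satisfy (b) and (c) for this $\eta$. By symmetry and (c), every $v\in\mathcal C_\eta$ satisfies
$$U_jv(y)\le U_kv(y)\quad\text{whenever }y_j\ge y_k.\tag{10}$$
Define $U_{(i)}v(y)=U_jv(y)$, where $j$ is any index with $y_j=y_{(i)}$. With $\lambda=\sum_k\mu_k^2$, put
$$M_a=\sum_j\frac{a_j}{\lambda}U_j,\qquad M_*=\sum_i\frac{\mu_i^2}{\lambda}U_{(i)}.$$
For $v\in\mathcal C_\eta$, (10) and the rearrangement inequality give
$$M_*v=\min_{a\in\mathcal A}M_av.\tag{11}$$
The function $M_*v$ is bounded and symmetric. We show that it lies in $\mathcal C_\eta$.

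*Step 1: property (c).* It suffices to treat each $U_{(i)}v$. Let $y_j\ge y_k+\eta$, and put $z=y_{(i)}$. Moving one coordinate by $\pm\eta$ changes the $i$-th largest value by at most $\eta$. If the moved coordinate was not equal to $z$, it cannot strictly cross $z$, so the $i$-th largest value does not change. The operators $U_1,\dots,U_N$ commute. We distinguish three cases.

- If $z\notin\{y_j,y_k\}$, choose $l$ with $y_l=z$. Then, at $y$,
$$U_jU_{(i)}v=U_lU_jv\le U_lU_kv=U_kU_{(i)}v.$$
- If $z=y_k$, then $U_{(i)}v=U_kv$ at $y\pm\eta e_j$. At $y\pm\eta e_k$, the $i$-th largest value is at most $y_k+\eta\le y_j$, so (10) gives $U_jv\le U_{(i)}v$ there. Hence, at $y$,
$$U_jU_{(i)}v=U_kU_jv\le U_kU_{(i)}v.$$
- If $z=y_j$, then $U_{(i)}v=U_jv$ at $y\pm\eta e_k$. At $y\pm\eta e_j$, the $i$-th largest value is at least $y_j-\eta\ge y_k$, so (10) gives $U_{(i)}v\le U_kv$ there. Hence, at $y$,
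$$U_jU_{(i)}v\le U_jU_kv=U_kU_{(i)}v.$$

*Step 2: property (a).* Let $y,y'$ be sorted lattice points with $d_k=s_k(y')-s_k(y)\ge0$ for all $k$, and put $d_0=0$. We show that this order is preserved when coordinate $i$ of both vectors moves in the same direction. That gives (a) for $U_{(i)}v$.

Let $\{l,\dots,u\}$ be the indices tied with $i$ in $y$, and let $\{l',\dots,u'\}$ be those tied with $i$ in $y'$. An upward step adds $\eta$ to $s_k(y)$ exactly for $k\ge l$. A downward step subtracts $\eta$ exactly for $k\ge u$. The same holds for $y'$ with $l'$ and $u'$.

Each $d_k$ is a multiple of $\eta$. So the order can fail only if $d_k=0$ for some $k$ with $l\le k<l'$ or $u'\le k<u$. In either case $l\le k<u$, because $l'\le i\le u'$.

On $\{l-1,\dots,u\}$, the sequence $s_k(y)$ is linear and $s_k(y')$ is concave. Thus $d$ is concave and nonnegative there and has an interior zero, so it vanishes throughout. Then $y'_l=\dots=y'_u$, which means $l'\le l$ and $u'\ge u$. This excludes both cases.

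*Step 3: property (b).* By (11) and commutation, for every $a\in\mathcal A$,
$$U_jM_*v\le U_jM_av=M_aU_jv\le M_av.$$
Taking the minimum over $a$ gives $U_jM_*v\le M_*v$.

Thus $M_*$ preserves $\mathcal C_\eta$. By (11) and induction,
$$M_*^nv\in\mathcal C_\eta\qquad\text{and}\qquad M_*^nv\le M_a^nv.\tag{12}$$

*Step 4: the limit.* Let $v\in\mathcal C$, so that its restriction to $\eta\mathbb Z^N$ lies in $\mathcal C_\eta$. Take $\eta=2^{-m}$ and $n=\lfloor\lambda t/\eta^2\rfloor$, and let $y$ have dyadic coordinates.

For large $m$, we have $M_*^nv(y)=\mathbb Ev(y^n)$, where $y^0=y^\downarrow$ and $y^{l+1}=(y^l+\zeta_l)^\downarrow$. The increments $\zeta_l$ are independent. They equal $\eta e_k$ with probability $p\mu_k^2/\lambda$ and $-\eta e_k$ with probability $(1-p)\mu_k^2/\lambda$.

Since $\eta(2p-1)=-\eta^2/2+O(\eta^4)$, the invariance principle shows that the interpolated partial sums of the $\zeta_l$ converge weakly to $(\mu_kB_k(s)-\mu_k^2s/2)_k$. Lemma 7 then gives $M_*^nv(y)\to P_tv(y)$. Similarly, $M_a^nv(y)\to P_t^av(y)$.

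Both limits are bounded and continuous in $y$, and $P_tv$ is symmetric. Hence $P_tv\le P_t^av$ follows from (12). So does (a), by approximating $y$ from below and $y'$ from above.

Properties (b) and (c) remain. We claim that a function in $\mathcal C_\eta$ satisfies them for every step size $K\eta$, where $K$ is a positive integer.

For (b), the one-step inequality says that the piecewise linear interpolation in $x_j=e^{y_j}$ is concave. Jensen's inequality then gives the $K$-step inequality.

For (c), let $y_j\ge y_k+K\eta$. Divide the square $[-K\eta,K\eta]^2$ in (9) into $K^2$ squares of side $2\eta$. Their centers correspond to lattice points at which coordinate $j$ exceeds coordinate $k$ by at least $\eta$. By (9) and the one-step inequality, each small square has a nonpositive mixed difference. These sum to the mixed difference over the large square.

It follows that $P_tv$ satisfies (b) and (c) for dyadic points and step sizes. Continuity gives the general case. ∎

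*Proof of Lemma 9.* Write
$$\partial_j=\frac{\partial}{\partial y_j}=x_j\frac{\partial}{\partial x_j},\qquad
L_j=\partial_j^2-\partial_j=x_j^2\frac{\partial^2}{\partial x_j^2}.$$

*Step 1: for smooth symmetric functions, (a)–(c) are equivalent to (5).* On the convex set $\mathcal W$, use $s_1(y),\dots,s_N(y)$ as coordinates. The partial derivatives of $v$ are then $\partial_kv-\partial_{k+1}v$ for $k<N$, and $\partial_Nv$ for $k=N$. So (a) is equivalent to the first half of (5).

Next, $(U_j^\eta v-v)/\eta^2\to L_jv/2$ as $\eta\to0$. Hence (b) and (c) imply the second half of (5). Conversely, $L_jv\le0$ means that $v$ is concave in $x_j$, which gives (b). For (c), the bracket in (9) is the integral over the square of
$$\partial_\alpha\partial_\beta\varphi=\tfrac14e^{-(z_j+z_k)/2}(L_j-L_k)v(z),$$
where $z$ is the point with parameters $(\alpha,\beta)$. If $y_j\ge y_k+\eta$, then $z_j\ge z_k$ throughout the square, so the integrand is nonpositive.

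*Step 2: smoothing.* Apply Lemma 8 with all strengths equal to one. In that case $M_*=M_{\mathbf 1}$ on symmetric functions, so $P_\varepsilon v=P_\varepsilon^{\mathbf 1}v$ is a Gaussian convolution. It is smooth, lies in $\mathcal C$, and converges pointwise to $v$ as $\varepsilon\to0$.

Both functions in the lemma are bounded, continuous and symmetric. Since (a)–(c) survive pointwise limits, we may assume that $v$ is smooth.

*Step 3: the shift.* Let $u(x)=v(x+\delta\mathbf 1)$ and $\rho_j=x_j/(x_j+\delta)$. Then
$$\partial_ju(x)=\rho_j\,(\partial_jv)(x+\delta\mathbf 1),\qquad
L_ju(x)=\rho_j^2\,(L_jv)(x+\delta\mathbf 1).$$
If $x_j\ge x_k$, then $\rho_j\ge\rho_k\ge0$, and the shift preserves the order of the coordinates. So (5) for $v$ implies (5) for $u$.

*Step 4: stopping.* We have $L_j\sigma_m=0$ and $\partial_k\sigma_m\ge0$. For $m\ge1$,
$$\partial_j\sigma_m-\partial_k\sigma_m=(x_j-x_k)\,\sigma_{m-1}\bigl((x_l)_{l\ne j,k}\bigr).$$
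Hence $u=q+v$ satisfies (5).

Let $\chi$ be smooth, concave and nondecreasing. Then
$$\partial_j\chi(u)=\chi'(u)\,\partial_ju,\qquad
L_j\chi(u)=\chi'(u)\,L_ju+\chi''(u)(\partial_ju)^2.$$
If $x_j\ge x_k$, then $(\partial_ju)^2\ge(\partial_ku)^2$ and $L_ju\le L_ku\le0$. Therefore $\chi(u)$ satisfies (5), and so satisfies (a)–(c). Letting $\chi$ converge pointwise to $\min\{b,\cdot\}$ completes the proof. ∎
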